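# Convex Decomposition of Deep Networks: Depth and Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with nonnegative weights is convex and increasing, and the difference of two such networks is a universal approximator. It has not been known how this model compares with ordinary deep networks. We show that it is almost as efficient: any Lipschitz function approximated by a network with weights of both signs is approximated by such a pair with quasi-polynomial overhead in size. The overhead is polynomial if the depth is polylogarithmic or the layers are close to the identity. We then determine the price of the decomposition. Depth $L$ can be simulated with two parts of magnitude $\exp(\tilde O(L))$. Conversely, a pair of any depth whose parts have magnitude $e^L$ is approximated by an ordinary network of depth $\tilde O(L)$. Hence, at quasi-polynomial size, the number of digits that must cancel in the subtraction equals the depth that the function requires, up to polylogarithmic factors. With no bound on the size, this number is still polynomially related to Boolean circuit depth.

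## 1. Introduction

Every smooth function on a box is a difference of two increasing convex functions. Nar & Sastry (2018) turned this fact into an architecture, consisting of two residual ReLU networks with nonnegative weights whose outputs are subtracted. The model is easy to interpret, since every layer can only add curvature to one of the two parts. However, the appeal of deep networks is that they represent high-dimensional functions compactly, and it is not clear that this ability survives when all subtraction is postponed to the output.

The available guarantees do not address this question. Differences of input convex networks (Amos et al., 2017) are universal (Sankaranarayanan & Rengaswamy, 2022). Rates are known for an input convex network minus a quadratic (Park & Kim, 2026), but they are exponential in the dimension and do not improve when the target has a small network.

The situation is different if a neuron may take the maximum of two computed signals. The identity $(a-b)_+=\max\{a,b\}-b$ then splits any network into two convex ones of the same size (Zhang et al., 2018; Hertrich & Loho, 2024). This splitting is an ingredient of the recent proof that differences of two linear programs capture polynomial-time optimization (Kolman et al., 2026). It is not available for ReLU networks with nonnegative weights, which cannot even approximate $\max\{x_1,x_2\}$ (Bakaev et al., 2025). The two parts that it produces also grow explosively with depth, which is an obstacle in applications (Zimmermann & Loho, 2026). We know of no earlier efficient simulation by pairs of nonnegative ReLU networks, and of no characterization of how large their parts must be.

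This paper provides both. We first show that a single subtraction is enough to simulate every network that approximates a Lipschitz function, with at most quasi-polynomial overhead (Theorem 1). The difficulty is that convex signals can encode the digits of a real input only up to a large common shift, and ordinary logic gates amplify this shift exponentially. We control it by building the network from the sum-check protocol (Lund et al., 1992). We use the layer-by-layer form of Goldwasser et al. (2015), with parameters corresponding to the space-bounded verifiers of Fortnow & Lund (1993).

We then prove a converse. A network with nonnegative weights solves an optimal stopping problem, and we show that $b$ digits of its output can be computed in parallel time nearly linear in $b$, however deep the network is (Theorem 2). It follows that a pair can carry out a long sequential computation only by subtracting two exponentially large numbers. The two directions together identify the depth that a function requires with the logarithm of the cancellation in its decomposition (Theorems 4 and 5).

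Section 2 defines the model. Section 3 constructs the decomposition, and Section 4 gives the parallel evaluation. The two are combined in Section 5, and limitations and open problems are discussed in Section 6.

## 2. Pairs of Monotone Networks

A *network* on $\mathbb R^n$ is a sequence of neurons $v_1,\dots,v_s$, where $v_j$ is the positive part of an affine function of $x,v_1,\dots,v_{j-1}$. Its output is an affine function of $x$ and the neurons. Its *size* is $s$, and its *depth* is the largest number of neurons on a directed path. The network is *monotone* if all weights are nonnegative; the biases are unrestricted. The neurons and the output of a monotone network are convex and nondecreasing.

The *range* of a monotone network $g$ is $g(\mathbf 1)-g(0)$, which is its oscillation on $[0,1]^n$. A *pair* consists of two monotone networks $g,h$ and computes $g-h$. Its size is the sum of their sizes, and its depth and range are the larger of theirs. When $g-h$ is of order one, the logarithm of the range counts the leading digits that cancel.

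This is the architecture of Nar & Sastry (2018) with the input padded by zeros:

$$z_0=(x,0),\qquad z_i=z_{i-1}+W_i\,(V_i^\top z_{i-1}-b_i)_+,\qquad \text{output }c^\top z_L+c_0, \tag{1}$$

where $W_i,V_i,b_i\ge0$ and $c>0$. Clearly (1) is a monotone network. For the converse, note that a monotone neuron which is positive at the origin is active on the whole cube. Replacing each $v_j$ by $v_j-v_j(0)$, we may therefore assume that all neurons vanish at the origin and have nonpositive biases. Each neuron can then be written into its own coordinate of $z$. To make $c$ strictly positive, include all neurons in both networks of the pair and add the same small multiple of $\mathbf 1^\top z_L$ to both outputs.

As an example of what a pair cannot do, let $n=1$. The input of each neuron is nondecreasing, so the neuron switches at most once, and a pair of size $s$ has at most $s+1$ affine pieces. A sawtooth of height one with $2^j$ teeth has a network of size $O(j)$ (Telgarsky, 2016), but any pair within $1/4$ of it has size $\Omega(2^j)$. The cost of a simulation must therefore grow at least linearly with the Lipschitz constant.

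Throughout the paper, $f:[0,1]^n\to[0,1]$ is $\Lambda$-Lipschitz for the $\ell_\infty$ norm, where $\Lambda\ge1$. We fix $\varepsilon\in(0,1)$ and an integer

$$P\ge\max\{16,\ n,\ \Lambda/\varepsilon\}.$$

The norm $\|\cdot\|$ of a function is its supremum on the cube, and inequalities between vectors are entrywise. Boolean circuits have fan-in two. We use the standard fact that the sum of $r$ numbers with $r$ digits, and the product, quotient or comparison of two such numbers, have circuits of size $r^{O(1)}$ and depth $O(\log r)$ (Beame et al., 1986).

We pass between circuits and real functions by rounding to several shifted grids, a common device in approximation theory (e.g., Lu et al., 2021). Let $N$ be the power of two in $[3P,6P)$, and let $T=3P^2$ and $J=NT$. A *grid circuit* $C$ reads the binary digits of a point $x\in\{0,\frac1N,\dots,1-\frac1N\}^n$ and outputs the digits of a number $C(x)=\sum_{l\ge1}2^{-l}C_l(x)$. Its *error* is the maximum of $|C-f|$ on this grid. For $\tau\in\{0,\dots,T-1\}$, define

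$$\kappa_\tau(x)_i=\tfrac1N\min\{N-1,\ \lfloor Nx_i+\tau/T\rfloor\},$$

and let $\omega_\tau(x)$ be the vector of binary digits of $\kappa_\tau(x)$. Each digit depends on a single coordinate $x_i$. Let $\bar\omega_\tau(x)$ be obtained by interpolating each digit linearly between the points $x_i=j/J$. We call $\tau$ *good* for $x$ if $\bar\omega_\tau(x)=\omega_\tau(x)$.

**Proposition 1.** *Let $C$ be a grid circuit with error $\varepsilon_0$. Assume that the functions $\Phi_\tau:[0,1]^n\to[0,1]$ satisfy $\Phi_\tau(x)=C(\kappa_\tau(x))$ whenever $\tau$ is good for $x$. Then $\|\frac1T\sum_\tau\Phi_\tau-f\|\le\varepsilon_0+2\varepsilon/3$.*

*Proof.* The $i$th coordinate of $\kappa_\tau$ is constant for $x_i\in[j/J,(j+1)/J]$ unless $T$ divides $j+1+\tau$. Hence at most $n$ values of $\tau$ are not good for a given $x$, and they contribute at most $n/T\le\varepsilon/3$. Since $\|\kappa_\tau(x)-x\|_\infty\le1/N$, every good $\tau$ has $|\Phi_\tau(x)-f(x)|\le\varepsilon_0+\Lambda/N\le\varepsilon_0+\varepsilon/3$. ∎

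## 3. Decomposition of Deep Networks

A monotone network cannot compute $\bar\omega_\tau$, because the digits oscillate. It can compute them after a common convex function has been added to all of them. We first show how to compute with bits that are shifted by a small amount, and then remove the restriction on the shift with one subtraction.

### 3.1 Boolean Circuits under a Common Shift

For $\omega\in[0,1]^k$, write $e(\omega)=(\omega,\mathbf 1-\omega)$. Suppose that the input is $e(\omega)+t\mathbf 1$, where $\omega$ is Boolean and $t\le0$. The usual gate $(a+a'-1)_+$ turns two true signals $1+t$ into $1+2t$. A circuit of depth $D$ built from such gates tolerates only shifts of order $2^{-D}$. The loss is much smaller if a value is recognized from many redundant pieces of information.

Let $X$ be a function from $\{0,1\}^k$ to a finite set $\mathcal A$. We say that a monotone network *carries $X$ with gain $\gamma$* if there are disjoint, possibly empty, sets of neurons indexed by $a\in\mathcal A$ whose sums, denoted by $[X=a]$, satisfy

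$$[X=a]=\mathbf 1\{X(\omega)=a\}\,(1+\gamma t)_+$$

on the input $e(\omega)+t\mathbf 1$, for all $\omega\in\{0,1\}^k$ and all $t\le0$.

**Proposition 2.** *(i) If $X$ is carried with gain $\gamma$, so is every function of $X$.*

*(ii) Let $c_1,\dots,c_r$ be maps on $\mathcal A$ such that any distinct $a,a'$ have $c_i(a)=c_i(a')$ for at most $\rho r$ indices, where $0\le\rho\le1/2$. If every $c_i(X)$ is carried with gain $\gamma$, then one more layer of $|\mathcal A|$ neurons, with weights in $[0,2]$, carries $X$ with gain $\gamma/(1-\rho)$.*

*Proof.* For (i), merge the sets of neurons whose values have the same image. For (ii), define

$$[X=a]=\frac1{1-\rho}\Big(\frac1r\sum_{i=1}^r\,[c_i(X)=c_i(a)]-\rho\Big)_+ .$$

If $a\ne X(\omega)$, the average is at most $\rho$ and the neuron is zero. If $a=X(\omega)$, the average is $(1+\gamma t)_+$ and the neuron equals $(1+\gamma t/(1-\rho))_+$. ∎

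In part (ii) we will take $a$ to be a polynomial and the $c_i$ to be evaluations, as in one round of the sum-check protocol. Only one polynomial survives the threshold. This property, called unambiguity by Reingold et al. (2016), allows a sum to replace the maximum over the messages of the prover.

**Proposition 3.** *Let $C$ be a circuit with $k$ inputs, outputs $C_l$, at most $w\ge16$ nodes including the inputs, and depth at most $D\ge1$. There are $\Gamma\in[1,4k]$ and a monotone network on $\mathbb R^{2k}$ with nonnegative outputs $U_l$ such that*

$$U_l(e(\omega)+t\mathbf 1)=C_l(\omega)\,(1+\Gamma t)_+\qquad\text{for all }\omega\in\{0,1\}^k,\ t\le0. \tag{2}$$

*It has size $w^{O(1+\log D/\log\log w)}$, depth $O(D\log w)$, and weights at most $2$.*

*Proof.* Let $d=\lceil\sqrt{\log_2w}\,\rceil$ and $m=\lceil\log(w+1)/\log d\rceil$. Choose a prime $q\in[12dmD,24dmD]$ and a set $H\subset\mathbb F_q$ of $d$ elements, and put $\rho=2d/q$.

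Index the nodes of $C$, and one extra node with constant value 1, by points of $H^m$. Let $z_0\in\{0,1\}^{H^m}$ hold the inputs and the constant, with zeros elsewhere. Obtain $z_{j+1}$ from $z_j$ by updating all gates simultaneously. Then $z_D$ contains the outputs. Because of the constant node, every entry of $z_{j+1}$ is a quadratic form in $z_j$ over $\mathbb F_q$.

Let $Z_j$ be the polynomial on $\mathbb F_q^m$, of degree less than $d$ in each variable, that agrees with $z_j$ on $H^m$. Each value $Z_j(p)$ is linear in $z_j$. Therefore

$$Z_{j+1}(p)=\sum_{a,a'\in H^m}Q_p(a,a')\,Z_j(a)\,Z_j(a'), \tag{3}$$

where $Q_p$ is a polynomial of degree less than $d$ in each variable that does not depend on $\omega$. We regard every $Z_j(p)$ as a function of $\omega$ and carry all of them, by induction on $j$.

*The first level.* Taking positive parts of the $2k$ inputs carries each $\omega_i$ with gain 1. Let $k'$ be the power of two in $[k,2k)$. Write $Z_0(p)$ as a sum of $k'$ terms, each a function of a single bit, and add them along a balanced binary tree. At each node of the tree, apply Proposition 2(ii) to the pair of summands, with the two projections as the maps and agreement $1/2$, and then apply (i). This carries $Z_0(p)$ with gain $k'$, using at most $k'q^2$ neurons.

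*Pairs of values.* Assume that all $Z_j(p)$ are carried with gain $\gamma$. We claim that if $a,a'\in\mathbb F_q^m$ agree outside their first $i$ coordinates, then $(Z_j(a),Z_j(a'))$ can be carried with gain $\gamma(1-\rho)^{-i}$. For $i=0$ this follows from (i).

For $i\ge1$, replace the $i$th coordinate of both points by an indeterminate $\xi$, and let $X$ be the resulting pair of univariate polynomials. It has $q^{2d}$ possible values, and two distinct values agree at fewer than $d$ points $\xi\in\mathbb F_q$. Each evaluation of $X$ is a pair covered by the case $i-1$. Thus (ii) carries $X$, and the desired pair is a function of $X$. With $i=m$, all pairs are carried with gain $\gamma(1-\rho)^{-m}$.

*Summation.* Let $G_p$ be the summand in (3), a polynomial in $2m$ variables of degree less than $2d$ in each. For $u\in\mathbb F_q^i$, put

$$G_{p,i}(u)=\sum_{u'\in H^{2m-i}}G_p(u,u').$$

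Each $G_{p,2m}(u)$ is a function of a pair of values of $Z_j$, so it is carried. To pass from $i+1$ to $i$, let $X$ be the univariate polynomial $G_{p,i+1}(u,\cdot)$. It has $q^{2d}$ possible values, two distinct values agree at fewer than $2d=\rho q$ points, and all its evaluations are carried with the same gain. Hence (ii) carries $X$, and (i) carries $G_{p,i}(u)=\sum_{\xi\in H}X(\xi)$. At $i=0$ we obtain $Z_{j+1}(p)$ with gain $\gamma(1-\rho)^{-3m}$.

Finally, let $U_l=[C_l=1]$. Since $3mD\rho\le1/2$, the gain is $\Gamma=k'(1-\rho)^{-3mD}\le4k$. The depth is $1+\log_2k'+3mD$, and the size is at most

$$2k+k'q^{m+2}+3mD\,q^{3m+2d}.$$

The stated bounds follow from $m+d=O(\log w/\log\log w)$ and $\log q=O(\log D+\log\log w)$. ∎

The tolerated shift is now of order $1/k$ at every depth. Since $U_l$ is convex and $e$ is affine, (2) also gives

$$0\le U_l(e(\bar\omega)+t\mathbf 1)\le(1+\Gamma t)_+\qquad\text{for all }\bar\omega\in[0,1]^k,\ t\le0. \tag{4}$$

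### 3.2 Decomposition for Lipschitz Functions

We cut the cube into thin shells on which the shift is nearly constant, and use a copy of the above network for each shell. This resembles the use of slice functions in monotone circuit complexity (Berkowitz, 1982). Beyond its shell, a copy produces large and meaningless values, which the subtraction will cancel exactly.

**Proposition 4.** *Let $C$ be a grid circuit with error $\varepsilon_0$, at most $w\ge P$ nodes, and depth at most $D$, where $1\le D\le w$. Then there is a pair with $\|g-h-f\|\le\varepsilon_0+2\varepsilon/3$ that has size $w^{O(1+\log D/\log\log w)}$, depth $O(D\log w)$, and range $\exp(O(D\log^3w))$.*

*Proof.* Take $U_l$ and $\Gamma$ from Proposition 3, and let

$$\theta(x)=2\sum_{i=1}^n\sum_{j=0}^{J-1}(Jx_i-j)_+ .$$

On the cube, $0\le\theta\le nJ(J+1)$. Each coordinate of $e(\bar\omega_\tau(x))$ is a constant plus $\sum_j\alpha_j(Jx_i-j)_+$ for some $i$, with $|\alpha_j|\le2$. Therefore $e(\bar\omega_\tau(x))+\theta(x)\mathbf 1$ is obtained from the neurons $(Jx_i-j)_+$ with nonnegative weights.

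For an integer $c$, a shift $\tau$ and an output index $l$, define

$$\sigma_c=\Gamma\theta(x)-\frac c2,\qquad u=(\sigma_c)_+,\qquad U=U_l\Big(e(\bar\omega_\tau(x))+\frac{\sigma_c-1}{\Gamma}\,\mathbf 1\Big).$$

Since $(\sigma_c-1)/\Gamma$ differs from $\theta$ by a constant, $U$ and $u$ are monotone networks in $x$. Consequently,

$$\Psi_{\tau,l,c}=\min\{U+u,1\}-\min\{u,1\}=\big(U+(u-1)_+\big)-(U+u-1)_+$$

is computed by a pair.

Let $\Delta(\sigma)=(\min\{\sigma,1-\sigma\})_+$. If $\sigma_c\ge1$, then $\Psi_{\tau,l,c}=0=\Delta(\sigma_c)$, however large $U$ is. If $\sigma_c\le1$, then $\Psi_{\tau,l,c}=\min\{U,1-u\}$. In this case (4) gives $0\le U\le u$, and (2) gives $U=C_l(\kappa_\tau(x))\,u$ when $\tau$ is good. In both cases,

$$0\le\Psi_{\tau,l,c}\le\Delta(\sigma_c),\qquad\text{and}\qquad \Psi_{\tau,l,c}=C_l(\kappa_\tau(x))\,\Delta(\sigma_c)\ \text{ for good }\tau .$$

We have $\sum_{c\in\mathbb Z}\Delta(\sigma_c)=1/2$, and only the indices $-1\le c\le2\Gamma nJ(J+1)$ contribute. Summing over these indices, the functions

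$$\Phi_\tau=2\sum_l\sum_c2^{-l}\,\Psi_{\tau,l,c}$$

satisfy the assumptions of Proposition 1. Their average is the required pair.

The pair consists of $w^{O(1)}$ copies of the network in Proposition 3 and a constant number of further layers, with weights at most $w^{O(1)}$. A network of size $s$ and depth $D'$ with weights at most $W\ge1$ is $((s+n)W)^{D'+1}$-Lipschitz. Here $\log s=O(\log^2w)$ and $D'=O(D\log w)$, which gives the bound on the range. ∎

**Theorem 1.** *Let $F$ be any network of size at most $P$ and depth at most $L$, where $1\le L\le P$, whose parameters have magnitude at most $2^P$. Then there is a pair with*

$$\|g-h-f\|\le\|F-f\|+\varepsilon$$

*that has size $P^{O(1+\log L/\log\log P)}$, depth $O(L\log^2P)$, and range $\exp(O(L\log^4P))$.*

*Proof.* Each layer of $F$ multiplies magnitudes and rounding errors by at most $(2P+1)2^P$. Fixed-point arithmetic with $O(P^2)$ digits therefore evaluates $F$ on the grid to within $\varepsilon/6$, using circuit depth $O(\log P)$ per layer. Clip the result to $[0,1]$ and round it to within $\varepsilon/6$ in $[0,1)$. This gives a grid circuit with $P^{O(1)}$ nodes, depth $O(L\log P)$ and error at most $\|F-f\|+\varepsilon/3$. Now apply Proposition 4. ∎

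The size is polynomial in $P$ when $L=\log^{O(1)}P$, and it is $P^{O(\log P/\log\log P)}$ at every depth. Note also that $h-h(0)$ can be treated as one more neuron, so the whole simulation needs only one negative weight.

## 4. Parallel Evaluation of Monotone Networks

The range in Theorem 1 is exponential in the depth. To see that this is necessary, we show that the leading digits of a monotone network can be found without passing through its layers in order.

We call a system of neurons *normalized* if

$$v=(Av+Bx-c)_+, \tag{5}$$

where $A$ is strictly lower triangular, $A,B\ge0$, every row of $[A\ \ B]$ sums to at most 1, and $c\in[0,1]^s$. Then $v\in[0,1]^s$ on the cube. Associate with (5) the random walk that moves from neuron $j$ to neuron $i$ with probability $A_{ji}$ and otherwise ends. Equation (5) describes an optimal stopping problem for this walk: at neuron $j$, one can either quit or collect $(Bx-c)_j$ and continue.

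**Proposition 5.** *Let $g$ be a monotone network with range $M>0$, let $b\ge1$ be an integer, and let $\lambda=1-2^{-b}$. On $[0,\lambda]^n$ we can write*

$$(g(x)-g(0))/M=a^\top v+a'^\top x,$$

*where $v$ is normalized and has no more neurons than $g$, and the entries of $a,a'$ are nonnegative with total sum at most $2^b$. Moreover, the rows of $[A\ \ B]$ sum exactly to 1, and $\sum_{i\ge0}A^ic\le\mathbf 1$.*

*Proof.* As in Section 2, assume that the neurons vanish at the origin and have nonpositive biases. Delete those that vanish at $\lambda\mathbf 1$, since they vanish on all of $[0,\lambda]^n$. For each remaining neuron, let $\zeta_j$ be the left derivative of $t\mapsto v_j(t\mathbf 1)$ at $t=\lambda$. By convexity, $\zeta_j>0$.

Replace $v_j$ by $v_j/\zeta_j$. All remaining neurons are active at $\lambda\mathbf 1$, so differentiating their equations shows that the rows of $[A\ \ B]$ now sum to 1. Solving these equations at $\lambda\mathbf 1$ gives $v(\lambda\mathbf 1)=\lambda\mathbf 1-\sum_iA^ic$. Hence $c\le\sum_iA^ic\le\mathbf 1$.

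The output weights sum to the left derivative of $g(t\mathbf 1)$ at $\lambda$. By convexity, this is at most $(g(\mathbf 1)-g(\lambda\mathbf 1))/(1-\lambda)\le2^bM$. ∎

We solve (5) by Newton's method after smoothing the ReLU. For dynamic programs, Newton's method is policy iteration (Puterman & Brumelle, 1979), and it has been used to evaluate sequential models in parallel (Lim et al., 2024). Measuring its progress in $\ell_\infty$ under an exponential penalty is suggested by algorithms for matrix scaling (Cohen et al., 2017). The point here is a global bound with logarithmic dependence on both the depth and the accuracy. By comparison, the expansion of Chen & Goldberg (2018) for optimal stopping uses about $1/\varepsilon$ nested expectations to reach accuracy $\varepsilon$.

For $\mu>0$, let $\varphi_\mu(u)=\mu\ln(1+e^{u/\mu})$, applied entrywise, and let $v^\mu$ solve $v^\mu=\varphi_\mu(Av^\mu+Bx-c)$. Given a vector $y$, put

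$$u=Ay+Bx-c,\qquad p=\varphi_\mu'(u),\qquad Q=\operatorname{diag}(p)\,A.$$

The *Newton step* from $y$ is the solution of $y^+=\varphi_\mu(u)+Q(y^+-y)$, namely

$$y^+=y+\sum_{i\ge0}Q^i\big(\varphi_\mu(u)-y\big). \tag{6}$$

The sum is finite because $Q$ is strictly lower triangular.

**Proposition 6.** *Let (5) be normalized and have depth at most $D$.*

*(i) $v\le v^\mu\le v+\mu\ln(D+1)\,\mathbf 1$.*

*(ii) If $0\le v^\mu-y\le R\mu\mathbf 1$, then $0\le v^\mu-y^+\le(R-1+e^{-R})\,\mu\mathbf 1$.*

*Proof.* (i) The lower bound follows from $\varphi_\mu\ge(\cdot)_+$ and monotonicity. We show by induction that the error at a neuron of depth $i$ is at most $\mu\ln(i+1)$. Its input exceeds the unsmoothed input $z$ by at most $\mu\ln i$, and

$$\varphi_\mu(z+\mu\ln i)=\mu\ln(1+i\,e^{z/\mu})\le z_++\mu\ln(i+1).$$

(ii) Let $\delta=A(v^\mu-y)/\mu$, which lies in $[0,R]^s$, and let $E=v^\mu-y^+$. Since $v^\mu=\varphi_\mu(u+\mu\delta)$ and $A(y^+-y)=\mu\delta-AE$, we have

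$$E_j=\beta_j+p_j(AE)_j,\qquad \beta_j=\varphi_\mu(u_j+\mu\delta_j)-\varphi_\mu(u_j)-p_j\mu\delta_j .$$

Convexity gives $\beta_j\ge0$. Using $p_j=e^{u_j/\mu}/(1+e^{u_j/\mu})$ and $\ln(1-z)\le-z$, we obtain

$$\frac{\beta_j}{\mu}=(1-p_j)\delta_j+\ln\!\big(1-(1-p_j)(1-e^{-\delta_j})\big)\le(1-p_j)\big(\delta_j-1+e^{-\delta_j}\big).$$

The last factor is at most $R'=R-1+e^{-R}$. The rows of $A$ sum to at most 1, so induction on $j$ yields $0\le E_j\le(1-p_j)R'\mu+p_jR'\mu=R'\mu$. ∎

Thus one step reduces the error bound by about $\mu$ at all neurons simultaneously, while the smoothing costs only $\mu\ln(D+1)$. We can therefore halve the error with $O(\log(D+1))$ steps by choosing $\mu$ according to the current error.

**Proposition 7.** *Let (5) be normalized with depth at most $D\ge1$, let $r\ge1$ be an integer, and let $\ell$ be the power of two in $[\ln(D+2),\,2\ln(D+2))$. There is a schedule of at most $15\ell r$ Newton steps, interleaved with constant shifts and independent of $x$, that produces $y$ with $\|y-v\|_\infty\le2^{-r}$. This holds even if each step is computed with an error of $\mu/8$. The values of $\mu$ are powers of two in $[2^{-r}/\ell,1]$, and all iterates lie in $[-3,3]^s$.*

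*Proof.* Subtract $\mu/8$ from every coordinate after each inexact step. By Proposition 6(ii), if $0\le v^\mu-y\le R\mu\mathbf 1$ with $R\ge1$, the new iterate satisfies the same inequalities with

$$R-1+e^{-R}+\tfrac14\le R-\tfrac13$$

in place of $R$.

Suppose that $\|y-v\|_\infty\le\eta$; initially $y=0$ and $\eta=1$. Set $\mu=\eta/(2\ell)$ and replace $y$ by $y-\eta\mathbf 1$. By Proposition 6(i), we now have $0\le v^\mu-y\le5\ell\mu\mathbf 1$. After $15\ell-3$ steps we reach $R=1$, so that $v-\mu\mathbf 1\le y\le v+\ell\mu\mathbf 1$. The error is then at most $\eta/2$, and we repeat this $r$ times. The iterates stay bounded as claimed because $0\le v^\mu\le\frac32\mathbf 1$ and $5\ell\mu\le\frac52$. ∎

**Theorem 2.** *Let $g$ be a monotone network with size $s$ and range $M>0$, of any depth and with arbitrary real parameters. Let $b\ge2$ be an integer. Consider the task of computing $(g(x)-g(0))/M$ to within $2^{-b}$ for all $x\in[0,1)^n$ whose coordinates are multiples of $2^{-b}$. This task has*

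*(a) a circuit of size $(s+n+b)^{O(1)}$ and depth $b\log^{O(1)}(s+n+b)$, and*

*(b) a circuit of depth $(b+\log n)^{O(1)}$, regardless of $s$.*

*Proof.* All the inputs lie in $[0,1-2^{-b}]^n$, so we may use the representation in Proposition 5.

(a) Apply Proposition 7 with $r=2b+1$, and then evaluate the output layer to within $2^{-b-1}$. This takes $O(b\log(s+2))$ steps. It remains to implement one step with polynomial size and polylogarithmic depth.

The matrix series in (6) equals $\prod_{i<\lceil\log_2s\rceil}(I+Q^{2^i})$, which takes $O(\log s)$ matrix products. All powers of $Q$ have row sums at most 1, and $\varphi_\mu'$ is $(1/\mu)$-Lipschitz. Rounding errors in the parameters and the operations are therefore amplified by at most $(s+n)^{O(1)}/\mu$, and a precision of $b'=O(b+\log(s+n))$ digits suffices.

Both $\varphi_\mu(u)=u_++\mu\ln(1+z)$ and $\varphi'_\mu(u)$ are obtained from $u$ and $z=e^{-|u|/\mu}$. We replace $z$ by zero when $|u|/\mu>b'$. Otherwise $z$, and then $\ln(1+z)=\sum_{i\ge1}\frac1i(\frac z{1+z})^i$, are given to the required precision by $O(b')$ terms of their series. All these operations have circuits of polynomial size and polylogarithmic depth.

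(b) We first bound the depth of the system, and then replace its averages by samples.

*Bounding the depth.* We permit stopping only at randomly marked times, in the spirit of Dupuis & Wang (2002). Let $\eta=2^{-2b-2}$, and put

$$\pi_j=\min\{1,c_j/\eta\},\qquad c_j'=\max\{c_j,\eta\},\qquad \Pi=\operatorname{diag}(\pi),$$

so that $\pi_jc'_j=c_j$. Define $v'\in[0,1]^s$ by

$$v'=(I-\Pi)z+\Pi\,(z-c')_+,\qquad z=Av'+Bx.$$

By convexity, $v'_j\ge(z_j-c_j)_+$. Equality holds if $\pi_j=1$ or $z_j\ge\eta$, and otherwise $v'_j\le z_j<\eta$. Induction on $j$ gives $v\le v'\le v+\eta\mathbf 1$.

Now let $v^{(0)}=0$, and define $v^{(i)}$ by

$$v^{(i)}=(I-\Pi)(Av^{(i)}+Bx)+\Pi\,(Av^{(i-1)}+Bx-c')_+ .$$

This equation is linear and triangular in $v^{(i)}$. Its solution expresses each entry of $v^{(i)}$ as a convex combination of the inputs and the neurons $(Av^{(i-1)}+Bx-c')_+$. For $i\le D$, these neurons form a normalized system of depth at most $D$. Subtracting the equation for $v^{(i)}$ from the one for $v'$ gives, by induction,

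$$0\le v'-v^{(D)}\le K^D\mathbf 1,\qquad K=\big(I-(I-\Pi)A\big)^{-1}\Pi A .$$

Mark each visit of the random walk to a neuron $j$ independently with probability $\pi_j$. Each entry of $K^D\mathbf 1$ is at most the probability that the walk from the corresponding neuron has at least $D$ marks. The expected number of marks is an entry of $\sum_iA^i\pi$, which is at most $1/\eta$ by Proposition 5. Taking $D=\eta^{-2}$, Markov's inequality gives $K^D\mathbf 1\le\eta\mathbf 1$. Hence $\|v^{(D)}-v\|_\infty\le\eta$.

*Sampling.* Apply Proposition 7 to the new system with $r=2b+2$. This takes $O(b^2)$ steps, and the resulting error in the output is at most $2^b\cdot2\eta=2^{-b-1}$.

Consider one step, with the current iterate $y$ regarded as a fixed function of $x$. Apart from its bias, $u_j$ is the expectation of a randomly chosen entry of $(y,x,0)$. Similarly, if $X_0=j,X_1,\dots$ is the random walk of the new system, (6) reads

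$$y_j^+=y_j+\mathbb E\sum_i p_{X_0}\cdots p_{X_{i-1}}\big(\varphi_\mu(u)-y\big)_{X_i},$$

where the sum has at most $D=2^{O(b)}$ bounded terms. Neither distribution depends on $x$.

There are $2^{nb}$ inputs. By Hoeffding's inequality and a union bound, for any constant $C$ each of these expectations has a fixed sample of size $n2^{O(b)}$ whose average is accurate to $2^{-Cb}$ on all inputs. The samples are chosen separately for each entry and each step. Errors in $u$ are amplified by at most $O(D^2/\mu)=2^{O(b)}$, so a large enough $C$ keeps the error of the step below $\mu/8$.

Each entry of the next iterate is now computed by balanced sums and products of $n2^{O(b)}$ numbers, together with the scalar functions from part (a). This takes depth $(b+\log n)^{O(1)}$. The output layer is sampled in the same way, to accuracy $2^{-b-1}$. ∎

## 5. Depth and Cancellation

Theorem 2 yields a converse to Theorem 1.

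**Theorem 3.** *Let $(g,h)$ be a pair of any depth with size at most $P$ and range at most $2^L$, where $1\le L\le P$. Then there is a network $F$ with*

$$\|F-f\|\le\|g-h-f\|+\varepsilon$$

*that has depth $L\log^{O(1)}P$, and whose size and parameters are bounded by $P^{O(1)}$.*

*Proof.* We may assume $\|g-h-f\|\le1$, since otherwise $F=0$ suffices. Apply Theorem 2(a) to the nonconstant parts with $b=L+O(\log P)$, chosen so that $2^b\ge N$ and $2^{L-b}\le\varepsilon/24$. The two ranges and the number $g(0)-h(0)$ are constants that can be built into the circuit. After subtracting, clipping and rounding, we obtain a grid circuit of size $P^{O(1)}$, depth $L\log^{O(1)}P$ and error at most $\|g-h-f\|+\varepsilon/3$.

Write this circuit with AND and NOT gates, and replace them by $(a+a'-1)_+$ and $1-a$. Both maps preserve the interval $[0,1]$. Feed $\bar\omega_\tau(x)$, which takes one layer to compute, into a copy of the result for each $\tau$. The outputs satisfy the assumptions of Proposition 1, and we let $F$ be their average. ∎

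To state the two directions together, let $f_n:[0,1]^n\to[0,1]$ be a sequence of functions with Lipschitz constants $n^{O(1)}$. Write $\ell=\log_2(4n/\varepsilon)$, and call a function of $(n,\varepsilon)$ *quasi-polynomial* if it is at most $\exp(\ell^{O(1)})$. In the next theorem, a size bound $S$ for an unconstrained network includes the bound $2^S$ on its parameters.

**Theorem 4.** *For every quasi-polynomial $L=L(n,\varepsilon)\ge1$, the following are equivalent.*

*(i) For all $n$ and $\varepsilon$, the function $f_n$ is within $\varepsilon$ of a network of quasi-polynomial size and depth $L\,\ell^{O(1)}$.*

*(ii) For all $n$ and $\varepsilon$, the function $f_n$ is within $\varepsilon$ of a pair of quasi-polynomial size and range $\exp(L\,\ell^{O(1)})$.*

*For $L=1$, the equivalence also holds with both sizes polynomial in $n/\varepsilon$.*

*Proof.* Start from an approximation to within $\varepsilon/2$, and apply Theorem 1 or Theorem 3 with accuracy $\varepsilon/2$ and a sufficiently large quasi-polynomial $P$. Then $\log P=\ell^{O(1)}$, and $P^{O(\log P)}$ is quasi-polynomial. For the last claim, $P$ can be taken polynomial. The depth is then $\log^{O(1)}P$, so the exponent in Theorem 1 is bounded. ∎

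The range determines the depth even when the size is unrestricted. Let $M_\delta$ be the infimum of the ranges of all pairs within $\delta$ of $f$. Let $D_\delta$ be the least depth of a grid circuit with error at most $\delta$.

**Theorem 5.** *We have*

$$\log M_{2\varepsilon}\le(D_\varepsilon+\log P)^{O(1)}\qquad\text{and}\qquad D_{2\varepsilon}\le\log^{O(1)}(P+M_\varepsilon).$$

*Proof.* In a circuit of depth $D_\varepsilon$, keep only the first $O(\log P)$ output digits and the gates on which they depend. This adds at most $\varepsilon/3$ to the error and leaves at most $2^{D_\varepsilon}P^{O(1)}$ nodes. Proposition 4 gives the first inequality. For the second, take a pair within $\varepsilon$ of $f$ with range at most $M_\varepsilon+1$, and construct the grid circuit as in Theorem 3, using Theorem 2(b) instead of (a). ∎

These results show that the usual decomposition, obtained by adding a quadratic, cannot in general be realized by the architecture. For a Boolean function $\chi$ on $n$ bits, let

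$$f_\chi(x)=\chi(\operatorname{round}(x))\prod_{i=1}^n(2x_i-1)^4 .$$

This function is twice continuously differentiable, and its partial derivatives of first and second order are at most $64$ in magnitude. Adding a quadratic therefore writes it as a difference of two increasing convex functions of magnitude $O(n^2)$.

Suppose, however, that a pair of range at most $2^L$ is within $1/4$ of $f_\chi$. Evaluating it at the points $(1-2^{-b})\omega$ for $\omega\in\{0,1\}^n$, with $b=L+O(\log n)$, computes $\chi$ in depth $(L+\log n)^{O(1)}$ by Theorem 2(b). By counting, almost every $\chi$ needs depth $\Omega(n)$. For these functions every pair, of any size, has range $\exp(n^{\Omega(1)})$. Similarly, some $\chi$ with polynomial-size circuits needs more than quasi-polynomial range, unless all such functions have circuits of polylogarithmic depth.

On the other hand, residual networks whose layers are close to the identity have efficient decompositions at every depth. The next result covers the scaling of Bartlett et al. (2018), in which each of $L$ residual branches has Lipschitz constant $O(\log L/L)$.

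**Proposition 8.** *Let $F$ have the form (1) with parameters of arbitrary signs. Assume that its state dimension, its size and the magnitudes of its parameters are at most $P$, and that the Lipschitz constants of its residual branches sum to $\Sigma=\log^{O(1)}P$. Then there is a pair with $\|g-h-f\|\le\|F-f\|+2\varepsilon$ that has size $P^{O(1)}$ and range $\exp(\log^{O(1)}P)$.*

*Proof.* Let $R_i$ be the $i$th branch and $\lambda_i$ its Lipschitz constant, in either the Euclidean or the $\ell_\infty$ norm. Consider the Picard iteration

$$z^{(0)}_i=z_0,\qquad z_i^{(j+1)}=z_0+\sum_{i'\le i}R_{i'}\big(z^{(j)}_{i'-1}\big),$$

which satisfies $z^{(j)}_i=z_i$ for $j\ge i$. By induction on $j$,

$$\|z_i^{(j+1)}-z_i^{(j)}\|\le P^{O(1)}\!\!\sum_{i_1<\dots<i_j\le i}\!\!\lambda_{i_1}\cdots\lambda_{i_j}\le P^{O(1)}\,\frac{\Sigma^j}{j!}.$$

Hence $O(\Sigma+\log P)$ iterations approximate $F$ to within $\varepsilon$. Each iteration is one layer of at most $P$ neurons, with parameters at most $P^{O(1)}$. The resulting network has polylogarithmic depth, and Theorem 1 applies with a power of $P$ in place of $P$. ∎

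## 6. Discussion

For Lipschitz functions, requiring all weights but one to be nonnegative increases the size of a network at most quasi-polynomially. The cost appears instead in the magnitude of the two parts. In particular, the number of layers of a pair says little about how deep a computation it performs. By Theorems 3 and 1, a polynomial-size pair with polynomial range that approximates a Lipschitz target can be replaced by a polynomial-size pair of polylogarithmic depth. A regularizer that keeps the two parts small therefore also restricts the model to functions with shallow circuits.

We have not obtained polynomial overhead at every depth. The exponent $\log P/\log\log P$ in Theorem 1 comes from using a neuron for every state of the verifier and every message of the prover. The protocol of Goldwasser et al. (2015) has a smaller verifier, but its messages are too long to be enumerated in this way. Whether the overhead can be made polynomial remains open. The construction also needs the padding in (1), and it does not apply when the state has the same dimension as the input.

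The simulation in Theorem 1 holds for any class that contains monotone networks, including differences of input convex networks. The converse uses two features specific to the model: all weights are nonnegative, and each neuron compares its input with a constant. We do not claim it for maxout networks or for input weights of both signs.

Finally, our results concern representation rather than training. Theorem 3 shows that an algorithm which fits an inherently sequential function with a small pair must make both parts very large while keeping their difference bounded. It would be interesting to know whether such solutions can be stable equilibria of gradient descent, in the sense studied by Nar & Sastry (2018).
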